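# Generating unimodal sums in constant average time from Khinchine's representation

Claude

*Autonomous unpublished manuscript*

### ABSTRACT.

A random variable with a unimodal density and mode zero is a product $ZU$, where $U$ is uniform on $[0,1]$ and independent of $Z$. We show that the sum of $n$ iid such products can be generated exactly, in the real-number model, in expected time bounded by a universal constant. Three operations on the truncated law of $Z$ are given unit cost: drawing the largest member of a sample, drawing from the square-biased law, and computing two moments. The summands need have no moments, and the sum no limit law. For symmetric densities, given one more operation on the tail of $Z$, the maximum of the first $n$ partial sums can be generated in constant expected time as well. The quantile function of $|Z|$ alone does not suffice. Our constants are far too large for practical use.

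### INTRODUCTION.

Let $S_n$ be the sum of $n$ iid random variables with density $f$, and suppose that we need an exact copy of $S_n$ in expected time that does not grow with $n$. Devroye (1988) achieved this for uniform $f$, by squeezing the density of $S_n$ around a Gram-Charlier approximation. He proposed his generator as a building block for mixtures of uniform densities, with unimodal $f$ particularly in mind. One distributes the $n$ terms over the components, and generates a uniform sum for each occupied component. Unless the mixture is finite, however, the number of occupied components tends to infinity. We ask whether this growth belongs to the problem or only to the method.

The other general methods (Devroye, 1986a, section XIV.4, and 1986b) start from the characteristic function, or from a local limit theorem and the density of $S_n$. For a unimodal $f$, none of these may be at hand. If the tails are slowly varying, for example, no linear normalization of $S_n$ has a nondegenerate limit. We will see that one algorithm nevertheless serves all unimodal densities.

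Put the mode at zero. By Khinchine's theorem (Feller, 1971, section V.9), $f$ is the density of $X=ZU$, where $Z\ne0$, and $U$ is an independent uniform $[0,1]$ random variable. To break ties, we give $Z$ a *label* $V$. This is a random variable with a continuous distribution function $H$, such that $|Z|=Q(V)$ for a nondecreasing function $Q$, and $U$ is independent of $(V,Z)$. One can always take $V$ uniform and $Q$ the quantile function of $|Z|$. If $|Z|$ has no atoms, one can also take $V=|Z|$.

Write $P_u$ and $E_u$ for probability and expectation given $V\le u$, where $u=\infty$ is allowed. We use the following operations, the second and third only when $Z$ is bounded under $P_u$.

**A.** Given $u$ and $n$, generate the pair $(V,Z)$ with the largest label in a sample of size $n$ from $P_u$.

**B.** Given $u$, generate $Z$ from the law $z^2P_u(dz)/E_uZ^2$.

**C.** Given $u$, compute $E_uZ$ and $E_uZ^2$.

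With uniform labels, A amounts to setting $V=uU^{1/n}$, evaluating $Q$, and choosing a sign, and B to inverting $\int_0^vQ^2$ and choosing a sign. Thus no convolution of $f$ is involved. We charge one time unit for each of A, B and C, for a uniform random variate, and for real arithmetic, comparison, the floor function and the elementary functions.

**Theorem 1.** *There is an algorithm that, given A, B and C for a unimodal density, generates $S_n$ exactly. Its expected time is bounded by a constant that depends neither on $n$ nor on the density.*

For $M_n=\max(0,S_1,\dots,S_n)$ we need one more operation.

**D.** Given $y>0$, find $u$ such that $\{V\le u\}=\{|Z|\le y\}$ almost surely, compute $P(|Z|>y)$, and, if this is positive, generate $Z$ given $|Z|>y$.

**Theorem 2.** *Let $f$ be symmetric and unimodal, with the sign of $Z$ independent of $V$. Given A, B, C and D, one can generate $M_n$ exactly in expected time bounded by a universal constant.*

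Some information beyond A is necessary.

**Theorem 3.** *Take uniform labels and an independent fair sign. Suppose that an algorithm generates $S_n$ exactly for every $Q$, and learns about $Q$ only by evaluating it. Then for some bounded $Q$, depending on $n$, the expected number of evaluations is at least $(1/2-o(1))\log n/\log\log n$.*

We know of no earlier exact generator for $S_n$ that is uniformly fast over the unimodal densities. Nor do we know of one for $M_n$ with bounded expected time, even for uniform summands. Near the end we implement A, B and C for the Pareto and lognormal laws, and for Student's law with integer degrees of freedom.

Several ingredients are borrowed. Keeping the large terms and replacing the others by a normal variate is a well-known approximation (Asmussen and Rosiński, 2001; Kratz, 2014). Chi (2012) uses truncation for exact sampling of nonnegative infinitely divisible laws. Rejection with an acceptance probability that is never computed appears in Beskos and Roberts (2005), and our Lemmas 3 and 5 are binomial versions of the Poisson estimator of Beskos et al. (2006). We also use thinning (Lewis and Shedler, 1979) and recursion inside an exact generator (see Huber, 2017). The main new step is to reveal the large terms only in part. What stays hidden is then nearly normal, whatever $f$ is.

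### THE GENERAL STRATEGY.

Fix a large constant $K$, and remove the $K$ terms with the largest labels. Let $z$ be the smallest $|Z|$ among them. The other terms are bounded by $z$, but their sum need not be close to normal, since a single term may dominate it.

Given its $Z$, each removed term is uniform on an interval of length at least $z$. We cut that interval into equal cells of length between $z$ and $2z$, and reveal only the cell in which the term lies. The $K$ hidden offsets and the other terms form a sum with summands of size $O(z)$ and variance at least $Kz^2/12$. This sum is nearly normal, and its central part can be generated by rejection from a normal curve. For its tails, the algorithm calls itself under an exponential change of measure. These calls are rare enough to keep the expected cost bounded.

We therefore solve a slightly larger problem. Let $P_{u,\theta}$ be the law of $(V,Z,X)$ with density $e^{\theta X}/E_ue^{\theta X}$ with respect to $P_u$. Call $(n,u,\theta)$ *admissible* if either $\theta=0$, or

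$$|\theta Z|\le\tfrac12\quad P_u\text{-almost surely},\qquad\text{and}\qquad n\theta^2E_uZ^2\le1 .$$

For admissible triples, the procedure SUM$(n,u,\theta)$ will return the sum of $n$ independent $X$'s from $P_{u,\theta}$. Theorem 1 concerns SUM$(n,\infty,0)$.

We first describe the hidden part when $\theta=0$. Let $n\ge1$ and $K\ge48$. Suppose that $|Z|\le z$ under $P_u$, and let $w_1,\dots,w_K\in[z,2z]$. Put

$$\mu=\tfrac12E_uZ,\qquad m=E_uZ^2,\qquad \xi=ZU-\mu,\qquad \sigma^2=E_u\xi^2=\frac m3-\mu^2 .$$

Let $\xi_1,\dots,\xi_n$ be copies of $\xi$ under $P_u$, and let $W_k$ be uniform on $[-w_k/2,w_k/2]$, all independent. Define

$$T=\sum_{k=1}^KW_k+\sum_{j=1}^n\xi_j,\qquad s^2=ET^2=\sum_{k=1}^K\frac{w_k^2}{12}+n\sigma^2 .$$

Since $\mu^2\le m/4$, we have $m/12\le\sigma^2\le m/3$. Hence

$$3s^2\le nm+Kz^2\le12s^2. \tag{1}$$

Let $g$ be the continuous density of $T/s$, and let $g_0$ be the standard normal density. We will not evaluate $g$. We use a random substitute that obeys a local limit theorem for every outcome.

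**Lemma 1.** *There is a universal constant $C_1$ such that, for every $x$, one can generate in expected time $O(K)$ a random variable $Y(x)$ with*

$$EY(x)=g(x),\qquad |Y(x)-g_0(x)|\le\frac{C_1}{\sqrt K}.$$

The proof has a section of its own. Two simpler lemmas deal with the change of measure.

**Lemma 2.** *If $|\theta Z|\le1/2$ under $P_u$, then the triple $(V,Z,X)$ with the largest label in a sample of size $n$ from $P_{u,\theta}$ can be generated in expected time $O(1)$.*

**Proof of Lemma 2.** Let $P'$ be any law whose label has a continuous distribution function $H'$. In a Poisson process of intensity $nP'(dv,dz,dx)/H'(v)$, there is no label above $v$ with probability $H'(v)^n$. The top point of the process thus has law $nH'(v)^{n-1}P'(dv,dz,dx)$, which is the law of the top of a sample of size $n$.

Start with $v=u$, and repeat the following. Apply A to $v$ and $4n$, set $X=ZU$, and replace $v$ by the label obtained. This lists, from the top down, a Poisson process of intensity $4nP(dv,dz,dx)/H(v)$ on $\{v\le u\}$. Put $G(v)=E_ve^{\theta X}\in[1/2,2]$, and keep each point with probability

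$$\frac{e^{\theta x}}2\cdot\frac1{2G(v)}\ \ge\ \frac1{16}.$$

The kept points have intensity $ne^{\theta x}P(dv,dz,dx)/(H(v)G(v))$. This is the intensity above for $P'=P_{u,\theta}$, so we return the first kept point.

It remains to toss a coin of probability $1/(2G(v))$. Draw $X'$ from $P_v$ and a uniform $U'$ until $2U'\le e^{\theta X'}$, and report heads if then $U'\le1/4$. This takes at most four attempts on average, and gives heads with probability $(1/4)/(G(v)/2)$. ∎

In Lemmas 1 and 3 we use *weighted draws*. In a weighted draw, $Z$ is taken from $P_u$ or from operation B, with probability $1/2$ each. We then set $\xi=ZU-\mu$ and $\omega=2m/(Z^2+m)$. For any bounded function $F$, the mean of $\omega F(Z,U)$ is $E_uF(Z,U)$. Also, $\xi^2\le(|Z|+\sqrt m/2)^2\le\frac54(Z^2+m)$, so that

$$\omega Z^2\le2m,\qquad \omega\xi^2\le3m,\qquad |\xi|\le2z. \tag{2}$$

All binomial $(j,p)$ variates below are generated from geometric waiting times, in expected time $O(1+jp)$.

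**Lemma 3.** *If $|Z|\le z$ under $P_u$, $|\eta|z\le1/2$ and $nm\eta^2\le12$, then a coin of probability $e^{-36}(E_ue^{\eta\xi})^n$ can be tossed in expected time $O(1)$.*

**Proof of Lemma 3.** For a weighted draw, $\Delta=\omega(e^{\eta\xi}-1-\eta\xi)$ has mean $E_ue^{\eta\xi}-1$. As $|\eta\xi|\le1$, it lies between $0$ and $d=3m\eta^2$. Let $N$ be binomial $(n,d/(1+d))$, so that $EN\le36$. Toss $N$ coins, each of probability $\Delta/d$ with a fresh $\Delta$. All show heads with probability $((1+E\Delta)/(1+d))^n$. Require heads also from a last coin, of probability $e^{-36}(1+d)^n\le1$. ∎

Write $I(\beta)=\int e^{\beta x}g(x)\,dx$. For $\epsilon=\pm1$ and $\eta=\epsilon/s$,

$$I(\epsilon)=(E_ue^{\eta\xi})^n\prod_{k=1}^K\frac{\sinh(w_k/2s)}{w_k/2s}.$$

The product over $k$ is computable, and is at most $\exp(\sum w_k^2/24s^2)\le e^{1/2}$. By (1) and $K\ge48$, Lemma 3 applies. We can therefore toss a coin of probability $e^{-37}I(\epsilon)$ in expected time $O(K)$.

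### THE ALGORITHM.

Put $L=6(37+\log64)$, and fix an integer $K\ge48$ with $C_1/\sqrt K\le g_0(L)$.

**The procedure SUM$(n,u,\theta)$.**

[PEELING.]

- IF $n=0$ THEN RETURN $0$.
- REPEAT
  - Generate and store the top triple $(V,Z,X)$ of a sample of size $n$ from $P_{u,\theta}$.
  - $n\leftarrow n-1$, $u\leftarrow V$, $z\leftarrow|Z|$.
  - IF $n=0$ THEN RETURN the sum of the stored $X$'s.
- UNTIL at least $K$ triples are stored and $K\theta^2z^2\le1$.

[SET-UP.]

- For each of the last $K$ triples, cut the interval between $0$ and $Z$ into $\lfloor|Z|/z\rfloor$ equal cells, and replace $X$ by the midpoint of its cell. Call the cell lengths $w_1,\dots,w_K$.
- Compute $\mu$, $m$ and $s$.
- $c\leftarrow n\mu+{}$the sum of the stored $X$'s, $\ \beta\leftarrow\theta s$, $\ p\leftarrow2e^{\beta^2/2}$.

[GENERATOR.]

- REPEAT
  - Choose $\epsilon=0,1,-1$ with probabilities proportional to $p,\ 1/64,\ 1/64$. Generate a uniform $U$.
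  - IF $\epsilon=0$ THEN
    - $x\leftarrow\beta+{}$a standard normal variate.
    - Accept $\leftarrow[\,|x|\le L$ and $2g_0(x)U\le Y(x)\,]$.
  - ELSE
    - $\eta\leftarrow\epsilon/s$. Toss a coin of probability $e^{-37}I(\epsilon)$.
    - For $k\le K$, generate $W_k$ by inversion, with density proportional to $e^{\eta y}$ on $[-w_k/2,w_k/2]$.
    - Write $n=n_1+\dots+n_{16}$ with integers $0\le n_j\le n/16+1$.
    - $x\leftarrow\big(\sum_kW_k+\sum_j\mathrm{SUM}(n_j,u,\eta)-n\mu\big)/s$.
    - Accept $\leftarrow[\,$heads, $\epsilon x>L$, and $U\le\exp(\beta x-|x|+L/6)\,]$.
- UNTIL Accept.
- RETURN $c+sx$.

**Proof of Theorem 1.** We use induction on $n$, over all admissible triples. Every recursive call comes after at least $K$ terms have been removed, so its first argument is smaller. The call is admissible, because (1) gives $\eta^2z^2\le12/K\le1/4$ and

$$n_jm\eta^2\le\tfrac{12}{16}+\tfrac14=1.$$

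*Correctness.* Given the top triple of a sample, with label $v$, the other triples are iid with law $P_{v,\theta}$. The rule that ends the peeling looks only at the pairs $(V,Z)$. Given these pairs, the stored $X$'s are independent, with densities proportional to $e^{\theta x}$ on their intervals.

Condition further on the cells of the last $K$ stored $X$'s, and on the values of any earlier ones. The $K$ offsets from the midpoints and the $n$ remaining centered terms then have the joint law of $(W_1,\dots,W_K,\xi_1,\dots,\xi_n)$ of the previous section, reweighted by $e^{\theta T}$. The desired sum is therefore $c+sx$, where $x$ has density $e^{\beta x}g(x)/I(\beta)$.

We check that the loop produces this density. Peeling does not increase $nE_uZ^2$. By (1),

$$\beta^2\le\theta^2(nm+Kz^2)/3\le2/3,$$

so $|\beta|<5/6$. Thus $\exp(\beta x-|x|+L/6)\le1$ for $|x|>L$. For $|x|\le L$, Lemma 1 and the choice of $K$ give $0\le Y(x)\le2g_0(x)$. Up to the common factor $1/(p+1/32)$, one iteration therefore accepts a value $x$ with density

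$$p\,g_0(x-\beta)\,\frac{g(x)}{2g_0(x)}=e^{\beta x}g(x)\qquad(|x|\le L),$$

and

$$\frac1{64}\,e^{-37}I(\epsilon)\;\frac{e^{\epsilon x}g(x)}{I(\epsilon)}\;e^{\beta x-|x|+L/6}=e^{\beta x}g(x)\qquad(\epsilon x>L).$$

This is what we need.

*Time.* The number of terms peeled is at most $K$ plus the number of terms in the original sample with $K\theta^2Z^2>1$. The latter is zero if $\theta=0$. Otherwise its mean is at most $4K$, by Markov's inequality, admissibility, and the bound $dP_{u,\theta}/dP_u\le4$. So peeling and set-up take expected time $O(K)$.

Since $g$ has mean zero, $I(\beta)\ge1$. The iterations are iid, and their expected number is

$$\frac{p+1/32}{I(\beta)}\le p+\frac1{32}\le3.$$

Each iteration takes expected time $O(K)$ apart from recursion, and makes 16 recursive calls with probability $(1/32)/(p+1/32)$. Let $\tau_n$ be the supremum of the expected time over all densities and all admissible triples with at most $n$ terms. Wald's identity gives $\tau_n\le O(K)+\frac12\tau_{n-1}$. Hence $\tau_n=O(K)$, and $K$ is a universal constant. ∎

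### PROOF OF LEMMA 1.

Rescale so that $s=1$. Fix $t>0$, and write

$$\phi=E_ue^{it\xi},\qquad \chi(Z)=E(e^{it\xi}\mid Z)=e^{it(Z/2-\mu)}\,\frac{\sin(tZ/2)}{tZ/2},$$

$$b=\left(1+\frac{t^2z^2}{12}\right)^{-1/2},\qquad \kappa=\frac{t^2b^2}{24}=\frac{t^2}{24+2t^2z^2}.$$

Note that $\kappa\le t^2/24$ and $\kappa m\le\kappa z^2\le1/2$.

**Lemma 4.** *For $|Z|\le z$, we have $|\chi(Z)|\le1-\kappa Z^2$. For $w\ge z$,*

$$\max\left(\left|\frac{\sin(tw/2)}{tw/2}\right|,\ e^{-t^2w^2/24}\right)\le b\le e^{-\kappa z^2}.$$

**Proof of Lemma 4.** For $0<|y|<\pi$, pair the terms $j$ and $-j$ in $\sin^{-2}y=\sum_{j\in\mathbb Z}(y-j\pi)^{-2}$. Convexity gives $\sin^{-2}y\ge y^{-2}+1/3$. This is trivially true for $|y|\ge\pi$. Hence $|\sin y/y|\le(1+y^2/3)^{-1/2}$. All the claims now follow from

$$e^{-a/2}\le(1+a)^{-1/2}\le1-\frac a{2(1+a)}\qquad(a\ge0).\ \blacksquare$$

The next lemma estimates a high power of $\phi$ from few draws, while keeping its decay in $t$.

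**Lemma 5.** *For $0\le j\le n$, one can generate in expected time $O(1+t^4)$ a complex random variable $\Phi_j$ with*

$$E\Phi_j=\phi^j,\qquad |\Phi_j|\le e^{1/2-j\kappa m}.$$

**Proof of Lemma 5.** Put $\delta=2mt^2$ and $q=n\delta^2$. By (1), $nq=(n\delta)^2\le576\,t^4$.

Suppose first that $q>1/2$. Then $n<2nq=O(t^4)$, so we can afford $j$ factors. For each factor, draw $Z$ from $P_u$ and keep it with probability $1-\kappa Z^2\ge1/2$, repeating until one is kept. The kept value has density $(1-\kappa Z^2)/(1-\kappa m)$ with respect to $P_u$. Thus

$$(1-\kappa m)\frac{\chi(Z)}{1-\kappa Z^2}$$

has mean $\phi$, and by Lemma 4 its modulus is at most $1-\kappa m$. Let $\Phi_j$ be the product of $j$ independent copies.

Suppose next that $q\le1/2$. For a weighted draw, put

$$\Delta=\omega\left[\chi(Z)-1-it(Z/2-\mu)+\kappa Z^2\right].$$

Then $E\Delta=\phi-1+\kappa m$, and $\operatorname{Re}\Delta\le0$ by Lemma 4. Taylor's formula and (2) give $|\Delta|\le\frac32mt^2+2\kappa m\le\delta$. Set

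$$r=q+\frac1{2n},\qquad \lambda=1-\kappa m+\frac1{2n}.$$

We have $r\le\lambda$ and $\lambda\ge1/2$. Moreover,

$$|q+\Delta|^2\le q^2+\delta^2\le r^2,\qquad \phi=\lambda-r+E(q+\Delta).$$

Let $N$ be binomial $(j,r/\lambda)$, take independent copies $\Delta_1,\dots,\Delta_N$, and define

$$\Phi_j=\lambda^j\prod_{l=1}^N\frac{q+\Delta_l}r .$$

The binomial theorem gives $E\Phi_j=\phi^j$. Also, $|\Phi_j|\le\lambda^j\le e^{1/2-j\kappa m}$, and $EN\le2nr=2nq+1$. ∎

**Proof of Lemma 1.** Put $\gamma=e^{-\sigma^2t^2/2}$. Since $\sigma^2\ge m/12$, we have $\gamma\le e^{-\kappa m}$. For a weighted draw, let

$$\Gamma=\omega\left[e^{it\xi}-1-it\xi+\frac{t^2\xi^2}2\right]+\left[1-\frac{\sigma^2t^2}2-\gamma\right].$$

Its mean is $\phi-\gamma$. By (2), the first term has modulus at most $zmt^3$. So does the second, because $|1-a-e^{-a}|\le a^{3/2}$ for $a\ge0$, and $\sigma^3\le zm$.

We now pick one term at random from Lindeberg's telescoping sum

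$$\phi^n-\gamma^n=(\phi-\gamma)\sum_{j=0}^{n-1}\phi^j\gamma^{n-1-j}.$$

Let $J$ be uniform on $\{0,\dots,n-1\}$, and generate $(J,\Phi_J)$ independently of $\Gamma$. Define

$$\rho=\prod_{k=1}^K\frac{\sin(tw_k/2)}{tw_k/2},\qquad \Psi=\rho\left(\gamma^n+n\,\Gamma\,\Phi_J\,\gamma^{n-1-J}\right).$$

Then $E\Psi=\rho\phi^n=Ee^{itT}$. By Lemmas 4 and 5, and since $nm\le12$,

$$|\Psi-\rho\gamma^n|\le b^K\cdot2nzmt^3\,e^{1/2-(n-1)\kappa m}\le24e\,zt^3\,b^Ke^{-n\kappa m}.$$

Next, $e^{-t^2/2}=\gamma^n\prod_ke^{-t^2w_k^2/24}$. The $k$-th factor of $\rho$ differs from $e^{-t^2w_k^2/24}$ by at most $t^3z^3$, as both are within $t^3z^3/6$ of $1-t^2w_k^2/24$. Replace the factors one at a time, and use Lemma 4 and $Kz^2\le12$. This gives

$$|\rho\gamma^n-e^{-t^2/2}|\le12\,zt^3\,b^{K-1}e^{-n\kappa m}.$$

By (1), $nm+(K-11)z^2\ge1$. Furthermore, $b^{-2}(1+24\kappa)=b^{-2}+t^2\ge1+t^2$. Therefore

$$b^{K-1}e^{-n\kappa m}\le b^{10}e^{-\kappa}\le\frac{(1+24\kappa)^5e^{-\kappa}}{(1+t^2)^5}.$$

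The last numerator is bounded over $\kappa\ge0$. We conclude that, for a universal constant $C$ and every outcome,

$$|\Psi-e^{-t^2/2}|\le\frac{Czt^3}{(1+t^2)^5}. \tag{3}$$

Finally, make $t$ random. Take $t=U^{-1/5}-1$, which has density $5(1+t)^{-6}$. Generate $\Psi$ for this $t$, and put

$$Y(x)=g_0(x)+\frac{(1+t)^6}{5\pi}\operatorname{Re}\left[e^{-itx}\left(\Psi-e^{-t^2/2}\right)\right].$$

The inversion formula gives $EY(x)=g(x)$. By (3), $|Y(x)-g_0(x)|$ is at most a universal constant times $z$, and $z\le\sqrt{12/K}$. The expected time is $O(K+Et^4)=O(K)$. ∎

### AN EXTENSION TO THE MAXIMUM.

In this section we work under the assumptions of Theorem 2, so that $\mu=0$ for every $u$. The identity of Spitzer (1956) states that

$$\sum_{n\ge0}a^nEe^{itM_n}=\exp\left(\sum_{\ell\ge1}\frac{a^\ell}{\ell}Ee^{itS_\ell^+}\right)\qquad(|a|<1).$$

Differentiating in $a$ and comparing coefficients gives

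$$M_n\overset{\mathcal L}{=}S_\ell^++M'_{n-\ell}, \tag{4}$$

where $\ell$ is uniform on $\{1,\dots,n\}$, and $M'$ comes from an independent walk. The continuous analogue of (4) was used for stable processes by González Cázares, Mijatović and Uribe Bravo (2019).

Iterating (4) and using Theorem 1 takes expected time $O(\log n)$. To do better, we extract a uniform summand from one of the first terms. It lets us round the remaining terms to a random lattice, as in the multishift coupler of Wilson (2000). We then need sure bounds on terms that have not been generated. These come from locating the exceptional terms in advance, as in the record-breaking method (see Liu et al., 2016).

Define $\psi(y)=E\min(1,Z^2/y^2)$, which is computable from C and D.

**Lemma 6.** *Let $\ell\ge1$, $\ell\psi(y)\le\delta\le1/2$ and $r=2y(36+\log(1/\delta))$. There is a trial, of expected time $O(1)$, that either fails or returns a number, and that returns a number in $dx$ with probability*

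$$\frac{P(S_\ell\in dx,\ S_\ell>r)}{2\delta}.$$

**Proof of Lemma 6.** Obtain $u$ and $p=P(|Z|>y)$ from D, and note that $\ell p\le\delta$. Let $\mathcal E$ be the event that $|Z|>y$ for at least one of the $\ell$ terms. Choose between two branches by a fair coin.

In the first branch, continue with probability $P(\mathcal E)/\delta\le1$, and fail otherwise. Generate $S_\ell$ given $\mathcal E$ as follows. The index $j$ of the first large term is truncated geometric. Add $\mathrm{SUM}(j-1,u,0)$, one term $ZU$ with $Z$ from D, and $\mathrm{SUM}(\ell-j,\infty,0)$. Return the total if it exceeds $r$.

In the second branch, put $\eta=1/(2y)$. Since $E_uZ^2\le y^2\psi(y)/(1-p)$, the triple $(\ell,u,\eta)$ is admissible. Using Lemma 3, continue with probability $(1-p)^\ell e^{-36}(E_ue^{\eta X})^\ell$. Let $x=\mathrm{SUM}(\ell,u,\eta)$. If $x>r$, return it with probability $e^{-\eta(x-r)}$.

As $e^{\eta r}=e^{36}/\delta$, the two branches return $x>r$ with probabilities $P(S_\ell\in dx,\mathcal E)/\delta$ and $P(S_\ell\in dx,\mathcal E^c)/\delta$, respectively. ∎

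**Proof of Theorem 2.** *Finding a uniform summand.* Apply (4) repeatedly, generating each $S_\ell$ by $\mathrm{SUM}(\ell,\infty,0)$. If the remaining length $n'$ is at most $2K$, finish by generating the remaining walk step by step.

Otherwise $\ell>K$ with probability at least $1/2$, and then SUM reaches its generator with $\beta=0$. Call the round *free* if, in addition, $c\ge0$ and the accepted iteration has $\epsilon=0$ and

$$(x,\ 2g_0(x)U)\in[0,1]\times[0,g_0(1)/2].$$

Every point of this rectangle is accepted, since $Y(x)\ge g_0(1)-g_0(L)\ge g_0(1)/2$ for $0\le x\le1$. Given the peeling and the set-up, the loop therefore ends in the rectangle with probability $g_0(1)/2$, and $x$ is then uniform on $[0,1]$. By symmetry, $c\ge0$ with probability at least $1/2$. Each round is thus free with probability at least $g_0(1)/8$, and the expected number of rounds is $O(1)$.

We stop at the first free round, in which $S_\ell^+=c+sx$, and discard $x$. Let $n_0$ be the remaining length. It remains to generate $sU+R$, where $R$ is an independent copy of $M_{n_0}$. We may assume that $n_0\ge1$. We will need the bound

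$$E\log^+(n_0\psi(s))=O(1), \tag{5}$$

where the variable is taken to be zero if no round is free.

To prove (5), consider any round with $\ell>K$. There $u$ is the $K$-th largest of $\ell$ labels, so that $\ell\,E(1-H(u))\le K$. By (1), $\ell m\le(\ell-K)m+Kz^2\le12s^2$. As $\psi(s)\le1-H(u)+m/s^2$, the mean of $\ell\psi(s)$ given $\ell$ is at most $K+12$. Now

$$\log^+(n'\psi(s))\le\log(n'/\ell)+\ell\psi(s),$$

and $\log(n'/\ell)$ has mean at most one. Summing over the rounds gives (5).

*Representing $R$.* Put $t_0=n_0$, and let $t_1>t_2>\cdots$ be a Poisson process of intensity $dt/t$ on $(0,n_0)$. Equivalently, $t_{j+1}$ is uniform on $(0,t_j)$. Whenever $\lfloor t_j\rfloor$ changes, it moves to a uniformly chosen smaller nonnegative integer. By (4), we may therefore take $R$ to be a sum of conditionally independent terms, one for each point $t_j$. The term of $t_j$ is distributed as $S_\ell^+$, with $\ell=\lfloor t_j\rfloor-\lfloor t_{j+1}\rfloor\le t_j$ and $S_0=0$.

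Let $\nu=\min(n_0,1/\psi(s))$. The points above $\nu e^{-2}$, and their terms, are generated outright. By (5), their expected number is $O(1)$. For $k\ge2$, let *block* $k$ be the interval $(\nu e^{-k-1},\nu e^{-k}]$. The numbers of points in the blocks are iid Poisson (1). Put

$$y_k=se^{-k/4},\qquad \delta_k=e^{-k/2},\qquad r_k=se^{-k/4}(72+k).$$

Since $\psi(y_k)\le e^{k/2}\psi(s)$, a point of block $k$ has $\ell\psi(y_k)\le\delta_k$. If $\ell\ge1$, Lemma 6 applies with these values.

Flag each point of block $k$ independently with probability $2\delta_k<1$. For a flagged point, run the trial of Lemma 6, and use its value as $S_\ell$. If the trial fails, or the point is not flagged, generate $S_\ell$ repeatedly until $S_\ell\le r_k$. By symmetry this takes at most two attempts on average. By Lemma 6, the resulting term has the correct law. The term of an unflagged point is at most $r_k$.

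*Locating the exceptions.* The flagged points form a Poisson process of finite total mass $\sum_k2\delta_k$. We generate all of them at the outset.

The numbers $N_k$ of unflagged points in the blocks are Poisson with mean less than one, and are independent of each other and of the flagged points. Thus

$$P(N_k>k)\le\frac1{(k+1)!}\le p_k,\qquad\text{where } p_k=\frac1{2^k-1}.$$

Take independent uniforms $U_1,U_2,\dots$, and obtain $N_k$ from $U_k$ by inversion, in such a way that $N_k>k$ implies $U_k\le p_k$. Let $J$ be the last $k\ge1$ with $U_k\le p_k$. Then

$$P(J\le k)=\prod_{j>k}\frac{1-2^{1-j}}{1-2^{-j}}=1-2^{-k}.$$

We generate this geometric variable first. Given $J$, the $U_k$ are independent, and uniform on $[0,1]$, $[0,p_k]$ or $[p_k,1]$ according as $k<J$, $k=J$ or $k>J$. They can be generated when they are needed.

Let $k_0$ be the largest of $2$, $J$, and the indices of the blocks with a flagged point. Then $P(k_0>k)=O(e^{-k/2})$. Let $R_k$ be the sum of the terms of all points above $\nu e^{-k-1}$. For $k\ge k_0$, we have

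$$0\le R-R_k\le\sum_{j>k}jr_j\le C_2se^{-k/5}, \tag{6}$$

where $C_2$ is universal.

*Rounding.* Take a fresh uniform $U$. For fixed $R$, the first point of the lattice $s(U+\mathbb Z)$ at or above $R$ is uniform on $[R,R+s)$. It may thus be used in place of $sU+R$.

Compute $R_2,R_3,\dots$ in stages. Stop at the first $k\ge k_0$ for which $[R_k,R_k+C_2se^{-k/5}]$ contains no lattice point. By (6), the first lattice point above $R_k$ is then the one we want. Since $U$ is independent of $R_k$, the probability of going beyond stage $k$ is at most

$$P(k_0>k)+C_2e^{-k/5}=O(e^{-k/5}).$$

Stage $k$ needs the sorted points of block $k$ and of the following blocks up to the first nonempty one, and then the terms of block $k$. Condition on the points, the flags, the $U_j$, the lattice and the earlier terms. These determine whether stage $k$ is executed. Given them, its expected time is $O(B_k)$, where $B_k$ is the number of blocks involved plus the sum of the squares of their counts. The counts are iid Poisson (1), so $EB_k^2=O(1)$. By the Cauchy-Schwarz inequality, the stages together take expected time $\sum_kO(e^{-k/10})=O(1)$. ∎

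### THE COST OF THE OPERATIONS.

For familiar densities, A, B and C need not be taken on trust.

**Corollary.** *Fix a Pareto density, a Student density with an integer number of degrees of freedom, or a lognormal density. Then $S_n$ can be generated exactly in expected time bounded over $n$, in the real-number model with the floor and elementary functions. In the lognormal case the normal distribution function is needed as well. The bound may depend on the parameter.*

**Proof of the Corollary.** Move the mode to zero, and take $V=|Z|$. Here $Z$ has density $-zf'(z)$. Integration by parts gives, for $j=0,1,2$,

$$E(Z^j;\,|Z|\le u)=(j+1)\int_{-u}^ux^jf(x)\,dx-u^{j+1}\left(f(u)+(-1)^jf(-u)\right).$$

These integrals can be expressed in the stated functions. This provides $H$ and operation C.

Let $h$ be the density of $|Z|$. On $(0,2]$, it is within constant factors of $z$ in the Pareto case, and of $z^2$ in the other two. On $[2,\infty)$, it is within constant factors of $-F'$. Here $F(z)=z^{-\alpha}$ for the Pareto and Student laws of index $\alpha$, and $F(z)=\exp(-\log^2z/(2\alpha^2))$ for the lognormal law of shape $\alpha$.

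Hence $h/H$ is within constant factors of the function equal to $1/z$ on $(0,2]$ and to $-F'(z)$ beyond, whose integral has an elementary inverse. The label in A is the top point below $u$ of a Poisson process of intensity $nh/H$. Thinning finds it in bounded expected time.

For B, use rejection for $z^2h(z)$ on $(0,u]$ from the matching piecewise power function. In the lognormal case with $u>2$, use a multiple of $\min(1,z^{-2})$ instead. In both A and B, choose the sign with probabilities proportional to $|f'(\pm z)|$. ∎

We now show that A alone is not enough.

**Proof of Theorem 3.** Let $k$ be the largest integer with $k^{2k}\le n$, so that $k\sim\log n/(2\log\log n)$. For $0\le j<k$, let

$$A_j=\{v:\ k^{-2j-2}<1-v\le k^{-2j}\}.$$

Put $Q=k^j$ on $A_j$, and $Q=k^k$ on the rest of $(0,1)$. Obtain $Q_j$ from $Q$ by raising the value on $A_j$ to $k^{j+1}$. All these functions are nondecreasing and at most $\sqrt n$. Also, $\int Q^2\le k+1$, whereas $\int Q_j^2\ge k^2-1$.

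Consider the event $|S_n|\le k^{3/4}\sqrt n$. Under $Q$, its probability tends to one by Chebyshev's inequality. Under $Q_j$, the summands are bounded by $\sqrt n$, and $S_n$ has variance at least $n(k^2-1)/3$. By the Berry-Esseen theorem, the probability is then $O(k^{-1/4})$, uniformly in $j$.

Run the algorithm on $Q$ and on $Q_j$ with the same random numbers. The outputs agree unless the run on $Q$ makes an evaluation in $A_j$. It must therefore do so with probability $1-o(1)$, uniformly in $j$. The $k$ sets $A_j$ are disjoint, and the theorem follows. ∎

### OTHER POSSIBLE USES.

Theorem 1 can replace the uniform generator in the mixture method of Devroye (1988). If $f$ is a mixture, with known weights, of $k$ unimodal densities with known modes, each supplied with A, B and C, then $S_n$ can be generated in expected time $O(k)$. Likewise, a sum with an independent random number of unimodal terms costs $O(1)$ beyond the generation of that number.

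For asymmetric unimodal summands, (4) and Theorem 1 give $M_n$ in expected time $O(\log n)$. We do not know whether constant time is possible there. Finally, our choice of $L$ makes $K$ astronomically large. The results settle the dependence on $n$ and on the density, but a practical generator would need much sharper estimates than those of Lemmas 1 and 3.
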